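# The Asymptotic Direction of Two–Stage SOR When the Linear Complementarity Problem Has No Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive overrelaxation (SOR) with a regular splitting on unsolvable symmetric positive semidefinite linear complementarity problems. We show that the projected SOR iterates satisfy $z^i=iv+u^i$, where $v$ is a certificate of unsolvability independent of the starting point and $u^i$ converges linearly. This proves a conjecture of Dax. If each sweep is followed by any feasible positive step that does not increase the objective, then $z^i=\tau_iv+O(\sqrt{1+\tau_i})$, where $\tau_i$ is the sum of the stepsizes. The exponent is sharp for exact line searches. Thompson's two–stage algorithm behaves differently. With a fixed threshold and boundedly many inner sweeps it has a limiting direction if its index set settles, but on a problem with four variables it can alternate between two rays forever. A safeguarded version recovers $v$.

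**Key Words:** SOR, linear complementarity problem, infeasibility, line search

## 1. INTRODUCTION

The two–stage SOR algorithm (TSOR) of [Thompson87] begins with projected SOR sweeps. It then guesses which variables are positive, runs linear SOR on the equations for those variables, and takes an exact line search. Thompson remarks that for a semidefinite matrix these equations may be inconsistent. If the linear complementarity problem (LCP) has no solution, her convergence theorem implies that the iterates have no accumulation point. We ask what they do instead. Do the two stages leave along a definite ray, and is it the same ray? Such a ray is useful, because it proves that the problem is unsolvable.

The solvable case of projected SOR is well understood [Mangasarian77], [Luo & Tseng92]. An early treatment without a solvability assumption is [Eckhardt74]. For inconsistent linear equations, a stationary iteration splits into a convergent part and a constant drift [Dax90]. In the closest work, [Dax03] obtains this decomposition for projected SOR under additional conditions and conjectures that it holds for every infeasible problem. We know of no later proof. A related result for Dykstra's method with two sets is in [Bauschke & Borwein94].

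Limiting directions are also known for nonexpansive maps [Pazy71], and they underlie infeasibility detection in splitting methods [Banjac et al.19], [Applegate et al.24]. That theory does not apply to an exact line search, whose steps can be arbitrarily long. We have not seen the question raised for SOR with a line search.

Our answer has three parts.

1. The first stage always has a drift vector $v$, and its increments converge to $v$ linearly (Theorem 3.2).
2. A line search along the projected SOR direction can change the speed drastically, but it cannot change the ray (Theorem 3.1 and Example 4.1).
3. The second stage of TSOR can lose the ray (Example 4.2). It does so only by changing its index set infinitely often (Theorem 3.3), and a safeguard prevents the loss (Theorem 4.1).

None of the positive results assumes nondegeneracy. The main tool, Lemma 3.2, is an induction on the number of constraints that can be active. We borrow this plan from the oscillation inequalities for reflected processes in [Bernard & El Kharroubi91] and [Dai & Williams95]. The additional point here is to control the deviation from a drift over arbitrarily long times.

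Section 2 states the algorithms and characterizes the drift. Section 3 proves the asymptotic results. Section 4 contains the examples and the safeguard.

Our notation is as follows. The scalar product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $x_+$ is the positive part of $x$. Index sets used as subscripts select subvectors, rows or submatrices. We put $|z_J|=\max_{j\in J}|z_j|$, which is $0$ if $J$ is empty. The letters $C$ and $c$ denote positive constants that do not depend on the iteration index and may change from line to line.

## 2. THE ALGORITHMS AND THE DRIFT VECTOR

Let $M\in\mathbb R^{n\times n}$ be symmetric positive semidefinite. The LCP asks for $z\ge0$ with $Mz+q\ge0$ and $z\cdot(Mz+q)=0$. It is equivalent to
$$\min_{z\ge0}\ f(z)=\tfrac12 z\cdot Mz+q\cdot z .$$
A *certificate* is a vector $h\ge0$ with $Mh=0$ and $q\cdot h<0$. If a certificate exists, the LCP has no solution.

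Let $E$ be a positive diagonal matrix, $K\in\mathbb R^{n\times n}$, $\omega>0$ and $B=(\omega E)^{-1}+K$. We assume throughout that the splitting is regular, that is, for some $\gamma>0$,
$$y\cdot(B-\tfrac12M)y\ge\gamma\|y\|^2\qquad\text{for all }y. \tag{2.1}$$
In particular $y\cdot By\ge\gamma\|y\|^2$. *Standard SOR* has $K$ equal to the strictly lower triangular part of $M$, $E^{-1}$ equal to its diagonal (assumed positive), and $0<\omega<2$. It satisfies (2.1).

One projected sweep from $z\ge0$ gives the unique solution $p=p(z)$ of
$$p=\big(z-\omega E(Mz+q+K(p-z))\big)_+ .$$
With $d=p(z)-z$, this says
$$w:=Bd+Mz+q\ge0,\qquad z+d\ge0,\qquad w\cdot(z+d)=0. \tag{2.2}$$
Hence $w\cdot d=-w\cdot z\le0$, and so
$$(Mz+q)\cdot d\le-d\cdot Bd,\qquad f(z+d)\le f(z)-\gamma\|d\|^2. \tag{2.3}$$

**Algorithm 2.1** (SOR with stepsizes). Given $z^0\ge0$, set $z^{i+1}=z^i+\lambda_i(p(z^i)-z^i)$, where $\lambda_i>0$ is such that $z^{i+1}\ge0$.

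The choice $\lambda_i=1$ is projected SOR. An *exact line search* along $d$ minimizes $f(z+\lambda d)$ over the $\lambda\ge0$ with $z+\lambda d\ge0$. This choice gives the method of [Mangasarian & De Leone86]. If an exact line search is unbounded below, then $d\ge0$, $d\cdot Md=0$ and $q\cdot d<0$, so $d$ is a certificate.

**Algorithm 2.2** (TSOR, with a fixed threshold $\epsilon>0$).

*Step 1.* Perform $l$ projected sweeps.

*Step 2.* At the current point $z$ let $I=\{j: z_j\le\epsilon\}$, and let $F$ be its complement. Choose $k\ge1$, put $y^0=z$, and for $r=1,\dots,k$ define $y^r$ by
$$y^r_I=z_I,\qquad B_{FF}(y^r_F-y^{r-1}_F)+M_Fy^{r-1}+q_F=0. \tag{2.4}$$
Set
$$d_F=y^k_F-z_F,\qquad d_I=\big(z_I-\omega E_{II}(M_Iz+q_I)\big)_+-z_I .$$
Move along $d$ by an exact line search, and repeat Step 2.

Summing (2.4) over $r$ gives
$$B_{FF}d_F+M_F\bar y+kq_F=0,\qquad \bar y:=y^0+\dots+y^{k-1}. \tag{2.5}$$

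We next define the drift. Let $\mathcal N=\ker M$. For $J\subseteq\{1,\dots,n\}$ let $\mathcal C_J=\{h\in\mathcal N: h_J\ge0\}$. Since $B$ is positive definite, there is exactly one vector $v^J$ with
$$v^J\in\mathcal C_J,\qquad (Bv^J+q)\cdot v^J=0,\qquad (Bv^J+q)\cdot h\ge0\quad\text{for all } h\in\mathcal C_J. \tag{2.6}$$
The **drift** is $v:=v^{\{1,\dots,n\}}$.

Our main theorem covers all directions of the following kind.

**Definition 2.1.** Fix $\beta>0$. A direction $d$ with weight $k\ge1$ is *admissible* at $z\ge0$ if there is $w\ge0$ such that $Bd+kq-w\in\operatorname{range}M$ and
$$w_j>0\ \Longrightarrow\ d_j\le0\ \text{ and }\ z_j\le\beta(1+\|Mz\|).$$

**Theorem 2.1.** *(Drift conditions)*

*(a) $Bv^J+q=\bar w+M\bar u$ for some $\bar u$ and some $\bar w\ge0$ that vanishes outside $J$.*

*(b) If $J'\subseteq J$, then $(Bv^J+q)\cdot v^{J'}\le-\gamma\|v^{J'}-v^J\|^2$.*

*(c) The LCP is solvable if and only if $v=0$. Otherwise $v$ is a certificate.*

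*(d) The direction $p(z)-z$ with weight $1$ is admissible at $z$ for $\beta\ge\max\{1,\|q\|\}/\gamma$.*

**Proof:** (a) Apply Farkas' lemma to the last condition in (2.6).

(b) Write $x=v^J$ and $x'=v^{J'}$. Since $x\in\mathcal C_{J'}$, we have $(Bx'+q)\cdot(x'-x)\le0$. Therefore
$$(Bx+q)\cdot x'=(Bx+q)\cdot(x'-x)\le-(x'-x)\cdot B(x'-x).$$

(c) By (2.6), $q\cdot v=-v\cdot Bv$, so a nonzero $v$ is a certificate. If $v=0$, then $q=\bar w+M\bar u$, so $f$ is bounded below on the orthant. It attains its minimum by the Frank–Wolfe theorem.

(d) Take $w$ from (2.2). If $w_j>0$, then $d_j=-z_j\le0$. By (2.3), $z_j\le\|d\|\le\|Mz+q\|/\gamma$. ∎

## 3. ASYMPTOTIC BEHAVIOR OF THE ITERATES

We begin with two lemmas on continuous paths $z:[0,T]\to\mathbb R^n_+$. Fix $\sigma>0$. Call $[s,t]$ a *$J$–interval* if $z_j(r)>\sigma$ for all $r\in[s,t]$ and all $j\notin J$. Call $z$ a *$\sigma$–path* if $\operatorname{dist}(z(t),\mathcal N)\le\sigma$ for all $t$ and if, for every $J$ and every $J$–interval $[s,t]$,
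$$h\cdot\big(B(z(t)-z(s))+(t-s)q\big)\ge0\qquad\text{for all }h\in\mathcal C_J. \tag{3.1}$$
The constants in both lemmas depend only on $M$, $B$ and $q$.

**Lemma 3.1.** *On a $J$–interval $[s,t]$ of a $\sigma$–path,*
$$\|z(t)-z(s)-(t-s)v^J\|\le C\big(\sigma+|z_J(s)|+|z_J(t)|\big).$$

**Proof:** Put $x=z(t)-z(s)$ and $\theta=t-s$. Let $x^0$ be the point of the subspace $\{h\in\mathcal N:h_J=0\}$ nearest to $x$. Two seminorms on $\mathbb R^n$ with the same kernel are equivalent, so
$$\|x-x^0\|\le C\big(\operatorname{dist}(x,\mathcal N)+|x_J|\big).$$
The vectors $x^0$, $-x^0$ and $v^J$ lie in $\mathcal C_J$. Hence (3.1) and (2.6) give
$$(x^0-\theta v^J)\cdot(Bx+\theta q)\le0,\qquad (x^0-\theta v^J)\cdot(Bv^J+q)=0 .$$
Subtracting $\theta$ times the second relation from the first, we get $(x^0-\theta v^J)\cdot B(x-\theta v^J)\le0$. Therefore
$$\gamma\|x^0-\theta v^J\|\le\|B\|\,\|x-x^0\|,$$
and the lemma follows. ∎

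The next lemma removes the term $|z_J(t)|$.

**Lemma 3.2.** *On a $J$–interval $[s,t]$ of a $\sigma$–path,*
$$\|z(t)-z(s)-(t-s)v^J\|\le C\big(\sigma+|z_J(s)|\big).$$

**Proof:** We use induction on the number $m$ of elements of $J$. The case $m=0$ is Lemma 3.1. Let $m\ge1$, and suppose that the result holds with constant $c_1$ for all smaller sets.

Put $\tilde q=Bv^J+q$. By Theorem 2.1(a) there is $c_2$ such that, for all $r$,
$$-c_2\sigma\le\tilde q\cdot z(r)\le c_2\big(\sigma+|z_J(r)|\big). \tag{3.2}$$
Let $V\ge1$ bound the norms of all the vectors $v^{J'}$. By Theorem 2.1(b) there is $\eta>0$ such that $\tilde q\cdot v^{J'}\le-\eta$ whenever $J'\subseteq J$ and $v^{J'}\ne v^J$. Fix
$$G>\max\{4c_1+2,\ 8c_1V\|\tilde q\|/\eta\}.$$

If $|z_J(t)|\le G^m\sigma$, Lemma 3.1 gives the result. Otherwise let $s_1$ be the last time in $[s,t]$ at which $|z_J|\le G^m\sigma$, or let $s_1=s$ if there is no such time. Then
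$$|z_J(s_1)|\le\max\{G^m\sigma,|z_J(s)|\},\qquad |z_J(r)|\ge G^m\sigma\ \text{ on }[s_1,t]. \tag{3.3}$$
Lemma 3.1 gives the required bound on $[s,s_1]$. We cross $[s_1,t]$ by a finite sequence of moves, each defined as follows.

Suppose a move starts at time $r$. Consider the $m$ disjoint open intervals $(G^a\sigma,G^{a+1}\sigma)$, $0\le a<m$. By (3.3), the largest of the $m$ components of $z_J(r)$ lies in none of them. So one of these intervals, say $(\ell,G\ell)$, contains no component. Put
$$J'=\{j\in J:z_j(r)\le\ell\},\qquad\theta=\frac{G\ell}{2V}.$$
Then $J'$ is a proper subset of $J$, and $z_j(r)\ge G\ell$ for $j\in J\setminus J'$. As long as $[r,r']$ is a $J'$–interval, the induction hypothesis gives
$$\|z(r')-z(r)-(r'-r)v^{J'}\|\le c_1(\sigma+\ell)\le2c_1\ell. \tag{3.4}$$

We claim that $[r,r']$ is a $J'$–interval, for $r'\le t$, whenever $r'\le r+\theta$ or $v^{J'}=v^J$. In both cases $(r'-r)v^{J'}_j\ge-G\ell/2$ for $j\in J\setminus J'$. So wherever (3.4) holds in this range,
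$$z_j(r')\ge G\ell/2-2c_1\ell>\ell\ge\sigma .$$
By continuity there is no first time at which such a component reaches $\sigma$. This proves the claim.

If $v^{J'}=v^J$ or $r+\theta\ge t$, we make a *final move* to $t$. By (3.4),
$$\|z(t)-z(r)-(t-r)v^J\|\le2c_1\ell+2V\theta\le C\sigma. \tag{3.5}$$
Otherwise we make an *ordinary move* to $r+\theta$. By (3.4) and the choice of $G$,
$$\|z(r+\theta)-z(r)-\theta v^J\|\le2c_1\ell+2V\theta\le3V\theta, \tag{3.6}$$
$$\tilde q\cdot\big(z(r+\theta)-z(r)\big)\le-\eta\theta+2c_1\ell\|\tilde q\|\le-\eta\theta/2. \tag{3.7}$$

Each ordinary move lasts at least $G\sigma/(2V)$, so a final move is eventually made. By (3.2) and (3.7), the ordinary moves together last at most
$$\frac{2c_2}{\eta}\big(2\sigma+|z_J(s_1)|\big).$$
Summing (3.6) over these moves, adding (3.5) and using (3.3) completes the induction. ∎

We can now prove the main result.

**Theorem 3.1.** *(Drift with arbitrary stepsizes) Let $z^0\ge0$ and $z^{i+1}=z^i+\lambda_id^i\ge0$, where $\lambda_i>0$ and $d^i$ is admissible at $z^i$ with weight $k_i$. Put $\tau_i=\sum_{a<i}\lambda_ak_a$. Then*
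$$\|z^i-\tau_iv\|\le C\Big(1+\|z^0\|+\max_{a\le i}\|Mz^a\|\Big), \tag{3.8}$$
*where $C$ depends only on $M$, $B$, $q$ and $\beta$. If moreover $f(z^i)\le f(z^0)$ for all $i$, then*
$$\|z^i-\tau_iv\|\le C'\sqrt{1+\tau_i}, \tag{3.9}$$
*where $C'$ depends also on $z^0$.*

**Proof:** Fix $i$. Let $z(t)$ be the piecewise linear path on $[0,\tau_i]$ with $z(\tau_a)=z^a$. Its velocity during step $a$ is $d^a/k_a$. Put
$$\sigma=C_0\Big(1+\max_{a\le i}\|Mz^a\|\Big),$$
where $C_0\ge\beta$ is so large that $\operatorname{dist}(x,\mathcal N)\le C_0\|Mx\|$ for all $x$. Then $\operatorname{dist}(z(t),\mathcal N)\le\sigma$ by convexity.

Let $w^a$ be the vector of Definition 2.1 for step $a$. For $h\in\mathcal N$ we have, during that step,
$$h\cdot(B\dot z+q)=h\cdot w^a/k_a .$$
If $w^a_j>0$, then $z_j(t)\le z^a_j\le\sigma$ throughout the step. So if the step meets a $J$–interval, then $w^a$ vanishes outside $J$, and $h\cdot w^a\ge0$ for $h\in\mathcal C_J$. Integration gives (3.1). Thus $z$ is a $\sigma$–path, and Lemma 3.2 with $J=\{1,\dots,n\}$ gives (3.8).

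If $f(z)\le f(z^0)$, then
$$\|Mz\|^2\le\|M\|\,z\cdot Mz\le2\|M\|\big(f(z^0)-q\cdot z\big)\le C(1+\|z\|). \tag{3.10}$$
Let $\zeta=\max_{a\le i}\|z^a\|$. Applying (3.8) at every index $a\le i$ gives $\zeta\le\tau_i\|v\|+C\sqrt{1+\zeta}$. Hence $\zeta\le C(1+\tau_i)$, and (3.9) follows from (3.8) and (3.10). ∎

By Theorem 2.1(d), the theorem applies to Algorithm 2.1 with any stepsize rule. In particular we have the following.

**Corollary 3.1.** *Let the LCP be unsolvable, and run Algorithm 2.1 with exact line searches. Either some direction is a certificate, or $\tau_i\ge ci$ and $\|z^i/\tau_i-v\|=O(\tau_i^{-1/2})$.*

**Proof:** No direction is zero, because the LCP has no solution. The step $\lambda=1$ is feasible, so (2.3) gives $\lambda_i\ge\min\{1,\gamma/\|M\|\}$. Now use (3.9). ∎

For unit steps much more is true. We use the following result of [Luo & Tseng92]. Let $\phi(u)=\frac12u\cdot Mu+b\cdot u$ be bounded below on a polyhedron $X$, and let (2.1) hold. Suppose that $u^i\in X$ and
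$$\big(B(u^{i+1}-u^i)+Mu^i+b\big)\cdot(y-u^{i+1})\ge0\qquad\text{for all }y\in X\text{ and all }i.$$
Then $u^i$ converges R–linearly to a minimizer of $\phi$ on $X$.

**Theorem 3.2.** *(First stage) Let $z^0\ge0$ and $z^{i+1}=p(z^i)$. Then $z^i=iv+u^i$, where $u^i$ converges R–linearly to a vector $u$. In particular $z^{i+1}-z^i\to v$ and $Mz^i\to Mu$ R–linearly. Neither $v$ nor $Mu$ depends on $z^0$.*

**Proof:** Write $\tilde q=Bv+q=\bar w+M\bar u$ as in Theorem 2.1(a). Put
$$\phi(z)=\tfrac12z\cdot Mz+\tilde q\cdot z,\qquad P=\{j:v_j>0\},\qquad X=\{u:u_j\ge0\text{ for }j\notin P\}.$$
Since $\bar w\cdot v=\tilde q\cdot v=0$, we have $\bar w_P=0$. Hence $\phi\ge-\frac12\bar u\cdot M\bar u$ on $X$. Also $\nabla\phi(z)\cdot v=0$ for every $z$.

Let $e^i=z^{i+1}-z^i-v$. The vector $w^i$ of (2.2) equals $Be^i+\nabla\phi(z^i)$, and
$$w^i\cdot e^i=-w^i\cdot z^i-w^i\cdot v\le0 .$$
Using $Mv=0$ and (2.1),
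$$\phi(z^{i+1})-\phi(z^i)=\nabla\phi(z^i)\cdot e^i+\tfrac12e^i\cdot Me^i=w^i\cdot e^i-e^i\cdot(B-\tfrac12M)e^i\le-\gamma\|e^i\|^2 .$$
Therefore $e^i\to0$. It follows that $z^{i+1}_P>0$, and hence $w^i_P=0$, for all large $i$.

Now put $u^i=z^i-iv$. This vector lies in $X$, since it agrees with $z^i$ outside $P$. We have
$$B(u^{i+1}-u^i)+Mu^i+\tilde q=w^i .$$
For large $i$, the vector $w^i\ge0$ vanishes on $P$ and is orthogonal to $u^{i+1}$. So the theorem of Luo and Tseng applies with $b=\tilde q$. Finally, $Mu$ is the same for all minimizers of the convex quadratic $\phi$ on $X$. ∎

For standard SOR with $M=AA^T$, this is the statement conjectured in [Dax03]. The primal iterates $A^Tz^i=A^Tu^i$ of Hildreth's method converge even though the primal constraints are inconsistent.

The theorem also shows what the first stage would pass to the second on an unsolvable problem. Unless $\epsilon$ equals some $u_j$ with $j\notin P$, the set $F=\{j:z^i_j>\epsilon\}$ is eventually constant and contains $P$. The equations $M_Fy+q_F=0$ are then inconsistent, because $v_F\cdot(M_Fy+q_F)=q\cdot v<0$ for every $y$.

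The second–stage directions need not be admissible, but the following still holds.

**Theorem 3.3.** *(Second stage) Let the LCP be unsolvable, and run Algorithm 2.2 with a bounded number of inner sweeps. Suppose that no line search is unbounded.*

*(a) For large $i$ we have $f(z^i)\le-ci$, and $z^i/(-q\cdot z^i)$ is within $O(i^{-1/2})$ of a certificate.*

*(b) If the set $I$ is eventually constant, then $z^i/\|z^i\|$ converges to a certificate.*

**Proof:** (a) Consider one iteration of Step 2. Let $g=Mz+q$ and $\rho^2=\|g_F\|^2+\|d_I\|^2$. By (2.1), each inner sweep lowers $f$ by at least $\gamma$ times its squared increment. The first increment is $-B_{FF}^{-1}g_F$. By convexity,
$$g_F\cdot d_F\le f(y^k)-f(z)\le-c\|g_F\|^2 .$$
The projection defining $d_I$ gives $g_I\cdot d_I\le-c\|d_I\|^2$. Also $d_F$ is obtained from $g_F$ by one of finitely many linear maps. Hence
$$g\cdot d\le-c\rho^2,\qquad\|d\|\le C\rho .$$
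Since $v\ge0$ and $v\cdot g=q\cdot v<0$, some component satisfies $g_j\le-c$. Whether $j$ lies in $F$ or in $I$, it follows that $\rho\ge c$.

Every step $\lambda\le\min\{1,\epsilon/\|d\|\}$ is feasible. So for a small fixed $c'>0$, the step $\lambda=c'/\rho$ is feasible and lowers $f$ by a fixed positive amount. The exact line search does at least as well, which proves the first claim.

For large $i$, the number $-q\cdot z^i=\frac12z^i\cdot Mz^i-f(z^i)$ is at least both $ci$ and $\frac12z^i\cdot Mz^i$. Thus $h^i=z^i/(-q\cdot z^i)$ satisfies $h^i\cdot Mh^i\le C/i$. Apply the error bound of [Hoffman52] to the nonempty polyhedron $\{h\ge0:Mh=0,\ q\cdot h=-1\}$.

(b) Let $I$ be constant from iteration $i_0$ on, and let $\mathcal L=\{h\in\mathcal N:h_I=0\}$. Let $v'$ be the unique vector in $\mathcal L$ such that $Bv'+q$ is orthogonal to $\mathcal L$. Put
$$x_F=z^i_F-z^{i_0}_F,\qquad x_I=0,\qquad\theta=\sum_{i_0\le a<i}\lambda_ak_a .$$
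By (2.5), $h\cdot B(x-\theta v')=0$ for all $h\in\mathcal L$. Take $h=x^0-\theta v'$, where $x^0$ is the point of $\mathcal L$ nearest to $x$. As in Lemma 3.1, this gives
$$\|x-\theta v'\|\le C\|x-x^0\|\le C\|Mx\| .$$
The components $z^i_I$ are bounded, so (3.10) yields $z^i=\theta v'+O(\sqrt{1+\|z^i\|})$. By (a), $\|z^i\|\to\infty$. Hence $v'\ne0$ and $z^i/\|z^i\|\to v'/\|v'\|$. Finally $v'\ge0$, $Mv'=0$ and $q\cdot v'=-v'\cdot Bv'<0$. ∎

## 4. EXAMPLES AND IMPLEMENTATION

Two questions remain. Can the error term in (3.9) be reduced? Is the hypothesis of Theorem 3.3(b) needed? We settle both with standard SOR and exact calculations.

**Example 4.1.** *(The exponent in (3.9) is sharp)* Let
$$M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad q=-(1,1),\qquad\omega=2\cos\varphi,\quad0<\varphi<\pi/2 .$$
Then $v=\frac{2\omega}{2-\omega}(1,1)$. With $x=z_1-z_2$ we have $f=\frac12x^2-z_1-z_2$, so for every $z\in\mathbb R^2$,
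$$2\min\{z_1,z_2\}=\tfrac12x^2-|x|-f\ge-\tfrac12-f .$$
Start with $f(z^0)<-\frac12-2\epsilon$. The whole level set then has both components above $\epsilon$, so the constraints never intervene. Algorithm 2.1 with exact line searches coincides with Step 2 of TSOR with $k=1$.

The direction is
$$d_1=\omega(1-x),\qquad d_2=\omega\big(1+\omega+(1-\omega)x\big).$$
The new gradient is orthogonal to $d$, so the new value of $x$ is
$$\frac{d_1+d_2}{d_1-d_2}=\frac{\omega x-(2+\omega)}{(2-\omega)x+\omega}.$$
Substitute $x_i=\sqrt{(2+\omega)/(2-\omega)}\,\cot\theta_i$. The addition formula for the cotangent, together with $\lambda_i=(x_{i+1}-x_i)/(d_1-d_2)$, gives
$$\theta_{i+1}=\theta_i+\varphi,\qquad\lambda_i=\frac{2+\omega}{4\omega\sin^2\theta_{i+1}} .$$
Thus the iteration is a rotation, in contrast with the limiting two–cycle of steepest descent [Akaike59].

Suppose that $\varphi/\pi$ is irrational, as it is for every rational $\omega\ne1$. Suppose also that no $\sin\theta_i$ vanishes, which excludes countably many values of $x_0$. There are infinitely many reduced fractions $b/Q$ with $|\varphi/\pi-b/Q|<Q^{-2}$. For each of them, $\theta_1,\dots,\theta_Q$ lie, modulo $\pi$, within $\pi/Q$ of the $Q$ distinct points of a grid with spacing $\pi/Q$.

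Choose $i\le Q$ to minimize $|\sin\theta_i|$. Then $|\sin\theta_i|\le2\pi/Q$. Each arc of length $\pi/Q$ contains at most four of the points, so
$$\sum_{a\le Q}\sin^{-2}\theta_a\le C\big(\sin^{-2}\theta_i+Q^2\big)\le C\sin^{-2}\theta_i .$$
Hence $\tau_i$ is comparable to $\sin^{-2}\theta_i$, and $i\to\infty$ as $Q\to\infty$. Since $\|z^i-\tau_iv\|\ge|x_i|/\sqrt2$, infinitely many $i$ satisfy
$$\|z^i-\tau_iv\|\ge c\sqrt{\tau_i}\qquad\text{and}\qquad\tau_i\ge c\,i^2 .$$
So (3.9) cannot be improved. At these indices the line search has travelled a distance of order at least $i^2$, while unit steps travel a distance of order $i$.

**Example 4.2.** *(TSOR with no limiting direction)* Fix any number $l$ of first–stage sweeps, any number $k$ of inner sweeps, and $0<\epsilon<1/4$. Let $\delta=1/(2k)$, $\omega=1$ and
$$a=(1,1,1,-1),\qquad M=aa^T,\qquad q=-(1+\delta,1,1,1).$$
With $x=a\cdot z$, the gradient is $(x-1-\delta,\ x-1,\ x-1,\ -x-1)$. An unprojected update of variable $1$, $2$, $3$ or $4$ sets $x$ to $1+\delta$, $1$, $1$ or $-1$, respectively. From a point with $z_2=z_3=0$ and $x=-1$, every projected sweep adds $(2+\delta)(1,0,0,1)$. By Theorem 3.2 this vector is the drift $v$.

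Start instead at
$$z^0=\big(1,\ 0,\ \tfrac14+l\delta,\ \tfrac94+l\delta\big),$$
where $x=-1$. Each first–stage sweep adds $(2+\delta,0,-\delta,2)$. The set $I=\{2\}$ stays constant, and Step 1 ends with $x=-1$, $z_2=0$ and $z_3=\frac14$.

The first direction of Step 2 is $d=(2k+\frac12,\ 2,\ -\frac12,\ 2k)$. The largest feasible step is $\frac12$. The initial slope of $f$ along $d$ is less than $-3$ and $d\cdot Md=4$, so this step is taken. It leads to $x=0$ and $(z_2,z_3)=(1,0)$.

At any point with $x=0$, the direction is
$$d=\big(2k-\tfrac12,\ -\tfrac12,\ 1,\ 2k\big)\ \text{ if }I=\{3\},\qquad d=\big(2k-\tfrac12,\ 1,\ -\tfrac12,\ 2k\big)\ \text{ if }I=\{2\}.$$
In both cases $a\cdot d=0$ and $q\cdot d<0$. So $x$ remains $0$, and the line search runs to the boundary. The pair $(z_2,z_3)$ takes the values $(1,0),(0,2),(4,0),(0,8),\dots$, with stepsizes $2,4,8,\dots$.

After $j$ such steps, $2^{-j}z$ approaches
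$$(4k-1,\ 1,\ 0,\ 4k)\ \text{ for even }j,\qquad(4k-1,\ 0,\ 1,\ 4k)\ \text{ for odd }j .$$
The index set changes at every iteration, the iterates grow geometrically, and neither limiting ray contains $v$. We do not claim that this orbit survives perturbation.

In this example TSOR releases a variable on the evidence of the gradient at $z$, although a projected sweep through all the variables would leave it at zero. The following variant releases variables only by projected sweeps. It keeps the inner sweeps on the reduced system and tests their result once.

**Algorithm 4.1.** Start with $z=z^0\ge0$ and $\tau=0$, and repeat the following steps.

*Step 1.* Replace $z$ by $p(z)$ and $\tau$ by $\tau+1$.

*Step 2.* Form $I$ and $F$ as in Algorithm 2.2, and perform any number $k\ge1$ of inner sweeps (2.4). Set $d_F=y^k_F-z_F$ and $d_I=0$. If
$$w_I:=K_{IF}d_F+M_I\bar y+kq_I\ge0,$$
move along $d$ by an exact line search with step $\lambda$, and add $\lambda k$ to $\tau$. Otherwise leave $z$ unchanged.

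**Theorem 4.1.** *(Safeguarded TSOR) If the LCP is unsolvable, Algorithm 4.1 either finds a certificate by an unbounded line search, or has $\tau\to\infty$ and $\|z-\tau v\|=O(\sqrt\tau)$. If the LCP is solvable, the iterates are bounded, and every accumulation point of the points at which Step 1 begins is a solution.*

**Proof:** By (2.5), the vector $w=Bd+M\bar y+kq$ vanishes on $F$, and on $I$ it is the vector tested in Step 2. Since $d_I=0$ and $z_j\le\epsilon$ for $j\in I$, an accepted direction is admissible with weight $k$ for $\beta\ge\epsilon$. Step 1 is admissible by Theorem 2.1(d). No step increases $f$, and $\tau$ grows by at least $1$ in each cycle. After steps with $\lambda=0$ are discarded, (3.9) gives the first assertion.

If $\bar z$ solves the LCP, then $v=0$ and
$$\tfrac12(z-\bar z)\cdot M(z-\bar z)\le f(z)-f(\bar z)\qquad\text{for }z\ge0 .$$
So $Mz$ stays bounded, and (3.8) bounds the iterates. By (2.3), $p(z)-z\to0$ along the points at which Step 1 begins. The map $p$ is continuous and its fixed points solve the LCP, which proves the last assertion. ∎

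## References

Akaike, H. (1959) On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method, Ann. Inst. Statist. Math., 11, 1–16.

Applegate, D., Díaz, M., Lu, H. and Lubin, M. (2024) Infeasibility Detection with Primal–Dual Hybrid Gradient for Large–Scale Linear Programming, SIAM J. Optimization, 34, 459–484.

Banjac, G., Goulart, P., Stellato, B. and Boyd, S. (2019) Infeasibility Detection in the Alternating Direction Method of Multipliers for Convex Optimization, J. Optimization Theory and Applications, 183, 490–519.

Bauschke, H. H. and Borwein, J. M. (1994) Dykstra's Alternating Projection Algorithm for Two Sets, J. Approximation Theory, 79, 418–443.

Bernard, A. and El Kharroubi, A. (1991) Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$, Stochastics and Stochastics Reports, 34, 149–167.

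Dai, J. G. and Williams, R. J. (1995) Existence and Uniqueness of Semimartingale Reflecting Brownian Motions in Convex Polyhedrons, Theory Probab. Appl., 40, 1–40.

Dax, A. (1990) The Convergence of Linear Stationary Iterative Processes for Solving Singular Unstructured Systems of Linear Equations, SIAM Review, 32, 611–635.

Dax, A. (2003) An Open Question on Cyclic Relaxation, BIT Numerical Mathematics, 43, 929–943.

Eckhardt, U. (1974) Quadratic Programming by Successive Overrelaxation, Report Jül–1064–MA, KFA Jülich.

Hoffman, A. J. (1952) On Approximate Solutions of Systems of Linear Inequalities, J. Res. Nat. Bur. Standards, 49, 263–265.

Luo, Z.–Q. and Tseng, P. (1992) Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, SIAM J. Optimization, 2, 43–54.

Mangasarian, O. L. (1977) Solution of Symmetric Linear Complementarity Problems by Iterative Methods, J. Optimization Theory and Applications, 22, 465–485.

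Mangasarian, O. L. and De Leone, R. (1986) Parallel Gradient Projection Successive Overrelaxation for Symmetric Linear Complementarity Problems and Linear Programs, Computer Sciences Technical Report #659, University of Wisconsin–Madison.

Pazy, A. (1971) Asymptotic Behavior of Contractions in Hilbert Space, Israel J. Math., 9, 235–240.

Thompson, K. M. (1987) A Two–Stage Successive Overrelaxation Algorithm for Solving the Linear Complementarity Problem, Computer Sciences Technical Report #706, University of Wisconsin–Madison.
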